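\documentclass[10pt]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\env}{\mathrm{env}}

\begin{document}

\title{Tight Bounds on Table Size for Approximating the Noah's Ark Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Noah's Ark Problem (NAP) asks how to spend a budget $B$ on protecting
species so that the expected surviving phylogenetic diversity is as large as
possible. The approximation scheme NAPX stores
$O(Bh\epsilon^{-1}\log(n/\epsilon))$ partial solutions for each clade of a
tree with $n$ leaves and height $h$. We determine how many are needed. For
$B\ge4$ and sufficiently small $\epsilon$, the smallest table that guarantees
a $1-\epsilon$ approximation, whatever tree surrounds the clade, has
worst-case size
\[
\Theta\left(\min\{B\epsilon^{-1/2},\ \epsilon^{-3/2}\}\right).
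\]
The lower bound is unconditional and holds with unit costs. With general costs
it also bounds the number of bits that any algorithm, even a randomized and
interactive one, must exchange across one edge of an ultrametric tree. We give
a bottom-up algorithm whose tables are within a factor $O(h^{3/2}\log n)$ of
this size. On caterpillar trees, the exponents of $B$ and $1/\epsilon$ in its
running time are optimal unless Subset Sum with $m$ numbers and target $T$ can
be solved in $T^{1-\eta}\,\mathrm{poly}(m)$ time for some $\eta>0$.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

Conservation agencies cannot afford to protect every threatened species, and
the protection they do pay for may fail. Phylogenetic diversity (PD)
\cite{faith92} values the survivors by the evolutionary history they carry.
The Noah's Ark Problem (NAP) \cite{weitzman98} asks for the affordable plan
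with the largest expected PD.

Hickey, Carmi, Maheshwari and Zeh \cite{napx} showed by a small example that
the best way to spend a given sum inside a clade can depend on the rest of the
tree. Their approximation scheme NAPX therefore keeps many alternatives for
each clade, one for each budget and each rounded survival probability. Its
running time is quadratic in the size of these tables. They asked whether the
dependence on the budget $B$ and the height $h$ can be avoided.

We determine how many alternatives a clade can force an algorithm to keep. For
small $\epsilon$ and $B\ge4$ the answer is, up to a constant factor,
\[
M=\frac{\min\{B,1/\epsilon\}}{\sqrt{\epsilon}}
\]
(Theorem~\ref{thm:size}). While $B\le1/\epsilon$, the roughly $h/\epsilon$
entries that NAPX keeps per budget value can thus be cut to
$1/\sqrt\epsilon$, and no further. Beyond that point the table stops growing
with $B$. If $B\ge2\log_2(1/\epsilon)$, a clade with only
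$O(\log(1/\epsilon))$ species already needs $\Omega(M)$ entries.

Two natural attempts to evade this bound do not succeed. One could cut the
tree into pieces with two boundary points, as top trees \cite{alstrup05} do to
obtain logarithmic depth. In the worst case such pieces need larger tables, of
size $\Theta(M/\sqrt\epsilon)$ (also Theorem~\ref{thm:size}). One could also
let the clade and the rest of the tree exchange information freely. Then
$\Omega(M)$ bits must pass between them (Theorem~\ref{thm:comm}).

The upper bound leads to an algorithm whose operation count improves on that
of NAPX by a factor of at least $h/\epsilon$ when $B$ is polynomial in $n$
(Theorem~\ref{thm:alg}). On caterpillar trees, any polynomial improvement in
its dependence on $B$ and $1/\epsilon$ would give a polynomial improvement in
the dependence of Subset Sum on its target (Theorem~\ref{thm:time}).

\subsection{Definitions}

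We follow the notation of \cite{napx}. An instance has a rooted binary tree
$\mathcal T$ with branch lengths $\lambda(e)\ge0$ and $n$ leaves, called
species, and an integer budget $B\ge1$. Species $i$ has an integer cost
$0\le c_i\le B$. It survives with probability $b_i$ if it is protected and
$a_i\le b_i$ otherwise, independently of the others. An edge survives if some
species below it does, and $\mathbb E(PD|S)$ is the expected total length of
the surviving edges when the set $S$ is protected. A \emph{solution} is a set
$S$ of total cost $c(S)\le B$. Its \emph{value} is $\mathbb E(PD|S)$, and
$\OPT$ is the largest value of a solution.

A tree is \emph{ultrametric} if all leaves are equally far from the root, and
a \emph{caterpillar} if every interior vertex has a leaf child. A \emph{fixed}
species has cost 1 and $a_i=b_i$. Protecting it has no effect, so we assume
that solutions contain no fixed species.

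The clade $\mathcal K_e$ consists of the edge $e$ and everything below it. An
\emph{$r$-piece} is what remains of a clade after $r-1$ disjoint smaller
clades are removed, leaving \emph{holes}. A 1-piece is just a clade. Fix the
budget $B$. An \emph{allocation} of a piece is a set of its species of cost at
most $B$. A \emph{completion} is an instance with budget $B$ obtained by
filling the holes with arbitrary clades and placing the result, as a clade, in
an arbitrary tree.

\begin{definition}
A family $F$ of allocations of a piece is an \emph{$\epsilon$-table} if every
completion has a solution of value at least $(1-\epsilon)\OPT$ whose
intersection with the piece belongs to $F$.
\end{definition}

The definition does not restrict how a table is indexed or computed. We write
$M_r=\min\{B,1/\epsilon\}\,\epsilon^{-r/2}$, so that $M=M_1$. Implied
constants, and the meaning of ``sufficiently small $\epsilon$'', depend only
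on $r$.

\subsection{Related Work}

Greedy algorithms solve several special cases of NAP \cite{hartmann06}. When
all $b_i=1$, Pardi and Goldman \cite{pardi07} solve it exactly by keeping one
allocation per clade and budget value. For general probabilities, NAPX keeps
$O(h\epsilon^{-1}\log(n/\epsilon))$ allocations per budget value and runs in
$O(nB^2h^2\epsilon^{-2}\log^2(n/\epsilon))$ time, assuming that
$b_i\ge n^{-O(1)}$. It was later extended to a model with feature loss
\cite{hickey11}. Pardi \cite{pardi09} gave an exact dynamic program whose cost
depends on the number of candidate solutions it retains. To the best of our
recollection, that work already uses the fact that the objective is linear in
a clade's diversity and survival probability, so that only a convex hull of
candidates matters. We do not claim this observation as new.

Komusiewicz and Schestag \cite{komusiewicz26} reduced a problem called Penalty
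Sum to unit-cost NAP. Van Iersel et al.\ \cite{vaniersel24} proved Penalty Sum
NP-hard by balancing a sum of logarithms against a product of probabilities.
All of our hard instances build on their device. We measure the penalty it
imposes and combine it with an independent penalty coming from the budget. We
know of no earlier lower bound on table size or communication for
approximating NAP. For Knapsack, Alekhnovich et al.\ \cite{alekhnovich11}
proved lower bounds on the number of partial solutions kept, in a different
model.

For a single budget value, the exponent $r/2$ is the classical one for
approximating a convex body by a polytope \cite{dudley74,bronshteyn75}. The
same geometry underlies $\epsilon$-kernels \cite{agarwal04} and approximate
convex Pareto curves \cite{diakonikolas08}. Our Lemma~\ref{lem:prune} adapts
the net argument of \cite{dudley74,bronshteyn75} to serve all budgets at once.
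The generic method of keeping the cost exact and rounding the other two
criteria, as in \cite{herzel19}, gives about $\epsilon^{-2}$ entries per
clade.

\section{Table Size}
\label{sec:size}

\subsection{Description of the Hard Instances}

We construct a piece whose surroundings can request both a particular cost and
particular extinction probabilities. Missing the cost is penalized linearly.
Missing the logarithm of a probability by $t$ is penalized by
\[
\psi(t)=\exp(-t)-1+t .
\]
This function is non-negative, and Taylor's theorem gives
\begin{equation}
\label{eq:psi}
\psi(t)\ge t^2/2-t^3/6\ge t^2/3\qquad\text{for }|t|\le1 .
\end{equation}

An \emph{item} is a pair $(c,u)$ with $c\in\{1,\dots,B\}$ and
$0<u\le c/(2B)$. From $r$ non-empty lists of items we build an $r$-piece. An
item in list $j$ becomes a species with cost $c$, probabilities $a=0$ and
$b=1-\exp(-u)$, and a pendant edge of length
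\[
\frac{c/B-2u}{b}\quad\text{if }j<r,\qquad\qquad
\frac{c/B-u}{b}\quad\text{if }j=r .
\]
The species of list $j$ are joined in any binary shape to form
\emph{bundle} $j$. For $j<r$, bundle $j$ and hole $j$ are the two children of
an edge of length 3. These $r-1$ edges and bundle $r$ are then joined in any
binary shape. All edges whose lengths we have not specified have length 0.

For an allocation $S$ and $j<r$, let $u_j(S)$ be the sum of the values $u$
over the members of $S$ in bundle $j$. Let $u_r(S)$ be the sum over \emph{all}
of $S$. Since $c(S)\le B$, these numbers lie in $[0,1/2]$.

For $k\in\{0,\dots,B\}$ and $w\in[0,1/2]^r$ we define a completion $I(k,w)$.
Unspecified lengths are again 0.
\begin{itemize}
\item Hole $j$ is filled by a fixed species with extinction probability
$z_j=\exp(w_j)/3$.
\item The sibling of the piece is a fixed species with survival probability
$1/2$. The edge above the two leads to the root and has length
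$\Lambda=2\exp(w_r)/\prod_{j<r}z_j$.
\item The other clade below the root is the \emph{outgroup}. It has one fixed
species with survival probability $1/2$, and $B-k$ species with cost 1,
$a=0$, $b=1$ and pendant length $2/B$.
\end{itemize}

\begin{lemma}
\label{lem:gadget}
Let $C=3^{r+1}$. The best solution of $I(k,w)$ that meets the piece in a given
allocation $S$ has value
\[
W-\frac{|c(S)-k|}{B}-\sum_{j=1}^r\psi\bigl(u_j(S)-w_j\bigr),
\]
where $W=2-k/B+3(r-1)+\Lambda-\sum_{j=1}^r(w_j+1)\le C$.
\end{lemma}
\begin{proof}
Write $u_j=u_j(S)$, and suppose that $q$ outgroup species are protected. The
pendant edges contribute $(2q+c(S))/B-\sum_{j=1}^ru_j$. For $j<r$, the edge
above bundle $j$ and hole $j$ contributes
$3(1-z_j\exp(-u_j))=3-\exp(w_j-u_j)$. Likewise, the edge of length $\Lambda$
contributes $\Lambda-\exp(w_r-u_r)$. The best choice of $q$ is
$B-\max\{k,c(S)\}$, which gives $2q+c(S)=2B-k-|c(S)-k|$. The formula now
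follows from
\[
u_j+\exp(w_j-u_j)=w_j+1+\psi(u_j-w_j).
\]
Finally, $\Lambda\le4\cdot3^{r-1}$, so $W\le3r+4\cdot3^{r-1}\le C$.\qed
\end{proof}

\subsection{Lower Bound}

Let $\sigma=\lfloor2C\epsilon B\rfloor+1$ and $\rho=2\sqrt{3C\epsilon}$. Note
that
\begin{equation}
\label{eq:sigma}
B/\sigma\ge\min\{B,1/\epsilon\}/(2C+1).
\end{equation}
Two allocations $S$ and $S'$ are \emph{far apart} if $|c(S)-c(S')|\ge\sigma$
or if $|u_j(S)-u_j(S')|>\rho$ for some $j$.

\begin{lemma}
\label{lem:far}
Every $\epsilon$-table of the piece is at least as large as any family of
allocations that are pairwise far apart.
\end{lemma}
\begin{proof}
For $S$ in the family, take $k=c(S)$ and $w_j=u_j(S)$. By
Lemma~\ref{lem:gadget}, the completion $I(k,w)$ has $\OPT=W\le C$. The table
therefore has an entry $S'$ whose penalties sum to at most $C\epsilon$. By
(\ref{eq:psi}), this entry satisfies $|c(S')-c(S)|\le C\epsilon B<\sigma/2$
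and $|u_j(S')-u_j(S)|\le\rho/2$ for all $j$. No entry is this close to two
allocations that are far apart.\qed
\end{proof}

\begin{lemma}
\label{lem:unit}
Let $B\ge2r$ and let $\epsilon$ be sufficiently small. There is an $r$-piece
with unit costs and all $a_i=0$ whose $\epsilon$-tables all have size
$\Omega(M_r)$.
\end{lemma}
\begin{proof}
Let $N=\Theta(\epsilon^{-1/2})$ be the largest integer smaller than
$1/(16r\rho)$. For each \emph{type} $t\in\{0,\dots,N\}$, every list contains
$B$ copies of the item $\bigl(1,(1+t/N)/(4B)\bigr)$. Let
$m=\lfloor B/(2r)\rfloor\ge B/(4r)$.

Choose $t_1,\dots,t_r\in\{1,\dots,N\}$ and a multiple $s$ of $\sigma$ in
$[0,B/2]$. Protect $m$ species of type $t_j$ in each bundle $j$, and $s$
species of type 0 in bundle $r$. This costs $rm+s\le B$.

Choices with different $s$ differ in cost by at least $\sigma$. For two
distinct choices with the same $s$, let $j$ be the first index at which the
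types differ. Whether $j<r$ or $j=r$, the values of $u_j$ differ by at least
$m/(4BN)\ge1/(16rN)>\rho$. We have found at least $N^rB/(2\sigma)$ allocations
that are pairwise far apart. Apply Lemma~\ref{lem:far} and
(\ref{eq:sigma}).\qed
\end{proof}

These instances meet the assumptions of NAPX, since $B\le n$ and
$b_i=\Omega(1/n)$, and they can be given logarithmic height. Padding the
outgroups with fixed species gives all the completions the same shape. The
bound therefore also applies to tables that are computed with knowledge of $n$
and $h$, as those of NAPX are.

The next example shows that large tables do not require large clades.

\begin{lemma}
\label{lem:small}
Let $\epsilon$ be sufficiently small and $B\ge2\log_2(1/\epsilon)$. There is a
clade with $\log_2M-O(1)$ species whose only $\epsilon$-table is the family of
all sets of its species. This remains true if species are deleted.
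\end{lemma}
\begin{proof}
Take $r=1$ and $\gamma=3\rho$. Let $q=\lfloor\log_2(1/(16\gamma))\rfloor$ and
$p=\lfloor\log_2(B/(2\sigma))\rfloor$. For small $\epsilon$ we have $q\ge1$
and $p\ge0$, and $2^{p+q}=\Theta(M)$. Use the items
\[
\bigl(\lceil2^{j+1}\gamma B\rceil,\ 2^j\gamma\bigr)\quad(0\le j<q)
\qquad\text{and}\qquad
\bigl(2^j\sigma,\ 2^j\sigma\gamma/B\bigr)\quad(0\le j<p).
\]
Since $q\le\frac12\log_2(1/\epsilon)\le B/4$, their total cost is at most
$B/8+q+B/2\le B$. Hence every set of species is an allocation.

The values $u$ of the items of the second kind sum to at most $\gamma/2$. If
two sets differ in an item of the first kind, their values of $u_1$ therefore
differ by at least $\gamma/2>\rho$. If they differ only in items of the second
kind, their costs differ by at least $\sigma$. All sets are thus pairwise far
apart, and Lemma~\ref{lem:far} applies to this list and to every non-empty
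sublist.\qed
\end{proof}

\subsection{Upper Bound}

Now consider an arbitrary $r$-piece with top edge $e$. For an allocation $S$
and an edge $f$ of the piece, let $P_f(S)$ be the probability that some
species \emph{of the piece} below $f$ survives. Put $P_S=P_e(S)$ and, for
$z\in[0,1]^{r-1}$,
\[
D_S(z)=\sum_{f\text{ in the piece}}\lambda(f)\,P_f(S)
\prod_{\text{holes }j\text{ below }f}z_j .
\]
Let $D^*=\max_SD_S(1,\dots,1)$ and $P^*=\max_SP_S$, where the maxima range
over allocations. For a clade, $D_S$ is simply its expected diversity.

\begin{lemma}
\label{lem:interface}
Fix a completion and a set $R$ of species outside the piece. There are
$E_0\ge0$, $x\ge0$ and $z\in[0,1]^{r-1}$ such that $D^*+xP^*\le2\OPT$ and, for
every allocation $S$,
\[
\mathbb E(PD|R\cup S)=E_0+D_S(z)+xP_S .
\]
\end{lemma}
\begin{proof}
For an edge $f$ of the completion, let $q_f$ be the probability that all
species below $f$ and outside the piece die when $R$ is protected. Let
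$E_0=\sum_f\lambda(f)(1-q_f)$. Let $z_j$ be the extinction probability of the
clade in hole $j$, and let $x$ be the sum of $\lambda(f)q_f$ over the edges
above $e$. An edge survives either because a species outside the piece
survives below it, or because none does and a species of the piece does. This
gives the identity.

If we protect only $S$ and count only the edges above survivors in the piece,
we obtain $\OPT\ge D_S(1,\dots,1)+xP_S$. Hence $D^*\le\OPT$ and
$xP^*\le\OPT$.\qed
\end{proof}

A function is \emph{multi-affine} if it is affine in each variable separately.

\begin{lemma}
\label{lem:prune}
Let $g_1,\dots,g_m:[0,1]^r\to[0,1]$ be multi-affine functions, each with a
cost, and let $0<\delta\le1$. One can retain some of them so that, for every
$i$ and $\theta\in[0,1]^r$, some retained $g_j$ costs no more than $g_i$ and
has $g_j(\theta)\ge g_i(\theta)-\delta$. This can be done with either
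\begin{enumerate}
\item[(i)] $O(\delta^{-1-r/2})$ functions in total, or
\item[(ii)] $O(\delta^{-r/2})$ functions for each distinct cost.
\end{enumerate}
For $r=1$, either selection takes $O(m\log(m+1))$ arithmetic operations.
\end{lemma}
\begin{proof}
Choose a grid $Y$ of $O(\delta^{-r/2})$ points such that every point of
$[-1,2r+1]^r$ is within Euclidean distance $\sqrt\delta$ of $Y$. For a
non-empty set $G$ of the functions, let $\env_G$ be their pointwise maximum.
For $y\in Y$ define the \emph{score}
\[
\phi_y(G)=\min_{\theta\in[0,1]^r}
\bigl(\env_G(\theta)+r|\theta|^2-\langle y,\theta\rangle\bigr).
\]
Each score is non-decreasing in $G$ and ranges over an interval of length at
most 1. We first prove the following claim.
\begin{quote}
$(*)$ If one of the functions $g$ has $g(\theta_0)>\env_G(\theta_0)+\delta$ at
some point $\theta_0$, then $\phi_y(G\cup\{g\})>\phi_y(G)+\delta/2$ for some
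$y\in Y$.
\end{quote}
A first partial derivative of $g$ is a difference of two of its values, so it
lies in $[-1,1]$. Similarly, the mixed second derivatives lie in $[-2,2]$, and
the pure ones vanish. All eigenvalues of the Hessian of
$\tilde g(\theta)=g(\theta)+r|\theta|^2$ are therefore at least
$2r-2(r-1)=2$. The gradient $y_0=\nabla\tilde g(\theta_0)$ lies in
$[-1,2r+1]^r$. Take $y\in Y$ with $|y-y_0|^2\le\delta$. For every $\theta$ in
the cube,
\begin{align*}
\tilde g(\theta)-\langle y,\theta\rangle
&\ge\tilde g(\theta_0)-\langle y,\theta_0\rangle
+\langle y_0-y,\theta-\theta_0\rangle+|\theta-\theta_0|^2\\
&\ge\tilde g(\theta_0)-\langle y,\theta_0\rangle-\delta/4\\
&>\phi_y(G)+3\delta/4 .
\end{align*}
This proves $(*)$.

For (i), scan the functions in order of increasing cost. Retain the first.
Retain a later one exactly when it exceeds the maximum of those already
retained by more than $\delta$ somewhere. By $(*)$, each such step raises the
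sum of the scores by more than $\delta/2$. At most $1+2|Y|/\delta$ functions
are retained.

For (ii), let $G$ be the set of functions with one given cost. For each
$y\in Y$, the sets
\[
\{\theta\in[0,1]^r:\ \tilde g(\theta)-\langle y,\theta\rangle<\phi_y(G)\},
\qquad g\in G,
\]
are convex and have no common point. By Helly's theorem, some $r+1$ or fewer
of them have no common point. The corresponding functions form a set $G_y$
with $\phi_y(G_y)=\phi_y(G)$. Retain $G'=\bigcup_yG_y$. It has the same scores
as $G$, so by $(*)$ no member of $G$ exceeds $\env_{G'}$ by more than
$\delta$.

For $r=1$ the functions are lines. In (i), store the upper envelope in a
balanced search tree ordered by slope. The largest excess of a new line occurs
where the slope of the envelope passes its own, or at an endpoint. Each test
and insertion therefore takes amortized logarithmic time. In (ii), keep all of
$G$ if $|G|\le|Y|$. Otherwise compute its envelope by sorting. The at most two
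envelope segments containing the minimizer for $y$ can serve as $G_y$, because
a local minimum of a convex function is global. The minimizer is
non-decreasing in $y$, so one scan finds all the sets $G_y$.\qed
\end{proof}

\begin{theorem}
\label{thm:size}
Fix $r\ge1$. Let $B\ge2r$ and let $\epsilon$ be sufficiently small. Every
$r$-piece has an $\epsilon$-table of size $O(M_r)$, and some $r$-piece with
unit costs needs size $\Omega(M_r)$. If $B\ge2\log_2(1/\epsilon)$, the worst
case over clades with at most $n$ species and arbitrary costs is
\[
\Theta\left(\min\{2^n,\ B\epsilon^{-1/2},\ \epsilon^{-3/2}\}\right).
\]
\end{theorem}
\begin{proof}
The lower bounds are Lemmas~\ref{lem:unit} and~\ref{lem:small}, and the upper
bound $2^n$ is trivial. For the bound $O(M_r)$, associate with each allocation
$S$ the cost $c(S)$ and the function
\[
g_S(z,\xi)=(1-\xi)\frac{D_S(z)}{D^*}+\xi\frac{P_S}{P^*} .
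\]
Here and below, $0/0$ is read as 0. This is a multi-affine function from
$[0,1]^r$ to $[0,1]$, and
\begin{equation}
\label{eq:normal}
D_S(z)+xP_S=(D^*+xP^*)\,g_S(z,\xi)\qquad\text{for }\xi=\frac{xP^*}{D^*+xP^*}.
\end{equation}
Apply Lemma~\ref{lem:prune} with $\delta=\epsilon/2$. There are at most $B+1$
distinct costs, so the smaller of the two selections has size $O(M_r)$.

Let $R\cup S$ be an optimal solution of a completion, with $S$ its part in the
piece. By Lemma~\ref{lem:interface} and (\ref{eq:normal}), we can replace $S$
by a retained allocation of no greater cost and lose at most
$\delta(D^*+xP^*)\le\epsilon\OPT$.\qed
\end{proof}

For comparison, suppose that all $b_i=1$. Every non-empty allocation of a
clade then has $P_S=1$, so only $D_S$ needs rounding and
$O(\min\{B,1/\epsilon\})$ entries suffice. The extra factor $1/\sqrt\epsilon$
comes from the possibility that protection fails.

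\subsection{Interactive Algorithms}

An algorithm might store something other than allocations, or visit a clade
repeatedly as it learns about the rest of the tree. To cover such algorithms,
suppose that Alice knows one clade, Bob knows the rest of the instance, and
both know $B$ and $\epsilon$. They may use shared randomness, any number of
rounds and unlimited computation. Their task is either to estimate $\OPT$
within a factor $1\pm\epsilon$, or to output their respective parts of a
solution of value at least $(1-\epsilon)\OPT$. They must succeed with
probability at least $2/3$.

We use the set disjointness theorem \cite{kalyanasundaram92,razborov92}: if
each player holds a subset of a universe $U$, then deciding in this model
whether the subsets intersect requires $\Omega(|U|)$ bits of communication in
the worst case.

\begin{theorem}
\label{thm:comm}
Let $B\ge4$ and let $\epsilon$ be sufficiently small. Either task requires
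$\Omega(M)$ bits in the worst case, even if the tree is ultrametric and
everything except the costs is known to both players. Conversely, both tasks
can be solved by sending the two numbers $D^*,P^*$ and
$O(M\log(B/\epsilon))$ further bits.
\end{theorem}
\begin{proof}
Let $\mu=60\epsilon$ and $\gamma=\sqrt{180\epsilon}$, and put
\[
K=\min\left\{\left\lceil\frac{B-3}6\right\rceil,
\left\lfloor\frac1{100\mu}\right\rfloor\right\},\qquad
N=\left\lfloor\frac1{100\gamma}\right\rfloor .
\]
The universe $U=\{0,\dots,K-1\}\times\{0,\dots,N-1\}$ has size $\Omega(M)$.

Each player has a caterpillar clade. Its spine is a path of length 1 ending in
a fixed species with survival probability $1/2$. Let $s=1$ for Alice and
$s=-1$ for Bob. For each $(i,t)\in U$ define
\[
b=1-\tfrac12\exp(-s\gamma t),\qquad d=\tfrac38+s(\mu i-\gamma t),\qquad
\tau=2d/b-1 .
\]
We have $b\in[0.49,0.51]$ and $d\in[0.365,0.385]$, so $\tau\in[0.4,0.6]$.
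Attach a species with probabilities $0$ and $b$ to the spine, at distance
$\tau$ from its lower end, by a pendant edge of length $\tau$. The two clades
are the children of an edge of length 16 leading to the root. The other child
of the root is a fixed species with survival probability $1/2$ and pendant
length 17. This tree is ultrametric.

If $(i,t)$ is in Alice's set, her species costs $\lceil B/2\rceil+i$. If it is
in Bob's set, his species costs $\lfloor B/2\rfloor-i$. Species for absent
elements cost $B$. Since $i<(B-3)/6$, all these costs exceed $B/3$. A solution
therefore has at most two species, and if it has two, both correspond to
elements that are present.

Protecting one species raises the expected diversity of its clade from $1/2$
by $b\tau+b(1-\tau)/2=d$. Let $W=25.25$. There are three cases.
\begin{enumerate}
\item Alice protects $(i,t)$ and Bob protects $(i',t')$. This is affordable
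exactly when both elements are present and $i\le i'$. The edge of length 16
contributes $16-\exp(-\gamma(t-t'))$, so the value is
\[
W-\mu(i'-i)-\psi\bigl(\gamma(t-t')\bigr).
\]
\item One player protects both $(i,t)$ and $(i',t')$. Their gains within the
clade overlap by $bb'(1-\max\{\tau,\tau'\})/2>0.04$. The value is at most
\[
W+s\mu(i+i')-\psi\bigl(s\gamma(t+t')\bigr)-0.04\le W-0.02 .
\]
\item At most one species is protected. The value is at most
$8.5+1+0.385+16(1-0.49/4)<W-1$.
\end{enumerate}
A common element thus gives a solution of value $W$. By (\ref{eq:psi}), every
other solution has value at most $W-60\epsilon<(1-2\epsilon)W$. Hence a
correct estimate is at least $(1-\epsilon)W$ exactly when the sets intersect.
Moreover, if they intersect, any $1-\epsilon$ approximate solution names a
common element, which the players can check with $O(\log|U|)$ more bits. The
lower bound follows for both tasks.

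For the converse, Alice selects allocations as in Theorem~\ref{thm:size}, with
$\delta=\epsilon/8$. She sends $D^*$, $P^*$ and, for each selected $S$, its
cost and the ratios $D_S/D^*$ and $P_S/P^*$ to within $\epsilon/8$. Bob can
compute $E_0$ and $x$ for each $R$ by himself. He finds the affordable pair
with the best estimated value and returns the index of Alice's entry.
Selection and rounding each cause an error of at most $\epsilon\OPT/4$. His
estimate is therefore within $\epsilon\OPT/2$ of the optimum, and the chosen
solution loses at most $3\epsilon\OPT/4$.\qed
\end{proof}

For given $B$ and $\epsilon$, each lower bound in this section rests on
finitely many strict inequalities between values of solutions. The bounds
therefore persist when the probabilities and lengths are perturbed to nearby
rationals, with all lengths positive. In Theorem~\ref{thm:comm} we perturb the
heights of the vertices, which keeps the tree ultrametric.

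\section{Running Time}

\subsection{Description}

Theorem~\ref{thm:size} selects a table from all allocations of a clade. We now
build nearly as small tables from the leaves up. For an allocation $S$ of
$\mathcal K_e$ and $x\ge0$, write $v_S(x)=D_S+xP_S$. Let $V_e(x)$ be the
maximum of $v_S(x)$ over all allocations of $\mathcal K_e$. Set
$\delta=\epsilon/(2h)$, where $h$ is the largest number of edges on a path
from the root to a leaf.

For the pendant edge $e$ of species $i$, the table is
$F_e=\{\emptyset,\{i\}\}$. If $e$ has children $e_1$ and $e_2$, we list the
\emph{candidates} $S=S_1\cup S_2$ with $S_1\in F_{e_1}$, $S_2\in F_{e_2}$ and
$c(S)\le B$. Each is stored as two pointers, its cost and the exact numbers
\begin{equation}
\label{eq:merge}
P_S=P_{S_1}+P_{S_2}-P_{S_1}P_{S_2},\qquad
D_S=D_{S_1}+D_{S_2}+\lambda(e)P_S .
\end{equation}

Let $\hat D$ and $\hat P$ be the largest values of $D_S$ and $P_S$ among the
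candidates, and let $J=\lceil\log_2(2n)\rceil$. For each cost $k$ that occurs,
take the largest $D_S$ among the candidates of cost at most $k$. Round it up
to a number $d_k\in\{2^{-j}\hat D:0\le j\le J\}$. Define $p_k$ in the same way
from $P_S$ and $\hat P$. Group the candidates by the pair
$(d_{c(S)},p_{c(S)})$. Both coordinates are non-decreasing in the cost, so
there are at most $2J+1$ groups.

In the group with pair $(d,p)$, apply Lemma~\ref{lem:prune} with accuracy
$\delta/4$ to the lines $(1-\xi)D_S/d+\xi P_S/p$, and keep the smaller of the
two selections. The allocations kept from all groups form $F_e$. We add an
edge of length 0 above the root and return the entry of its table with the
largest $D_S$.

\subsection{Approximation Ratio}

\begin{lemma}
\label{lem:step}
For every candidate $S$ at $e$ and every $x\ge0$, some $S'\in F_e$ has
$c(S')\le c(S)$ and $v_{S'}(x)\ge(1-\delta)v_S(x)-\delta V_e(x)/(4n)$.
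\end{lemma}
\begin{proof}
Among the candidates of cost at most $c(S)$, let $S_0$ have the largest value
at $x$, and let $(d,p)$ be the pair of its group. By the rounding rule, each
of $d$ and $xp$ is at most $2v_{S_0}(x)+V_e(x)/(2n)$. Lemma~\ref{lem:prune},
applied at $\xi=xp/(d+xp)$, gives $S'\in F_e$ with $c(S')\le c(S_0)$ and
\[
v_{S'}(x)\ge v_{S_0}(x)-\frac\delta4(d+xp)
\ge(1-\delta)v_{S_0}(x)-\frac{\delta V_e(x)}{4n}.
\]
Since $v_{S_0}(x)\ge v_S(x)$, the lemma follows.\qed
\end{proof}

\begin{lemma}
\label{lem:induct}
Let $\mathcal K_e$ have $n_e$ species, and let $h_e$ be the height of $e$,
where pendant edges have height 0. For every allocation $S$ of $\mathcal K_e$
and every $x\ge0$, some $S'\in F_e$ has $c(S')\le c(S)$ and
\[
v_{S'}(x)\ge(1-\delta h_e)\,v_S(x)-(n_e-1)\frac{\delta V_e(x)}{4n}.
\]
\end{lemma}
\begin{proof}
We use induction on $h_e$. The table of a pendant edge contains every
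allocation. For any other edge, split $S$ into its parts $S_1$ and $S_2$ in
the child clades, and put $y=x+\lambda(e)$. By (\ref{eq:merge}),
\[
v_S(x)=v_{S_1}(x_1)+v_{S_2}(y),\qquad\text{where }x_1=y(1-P_{S_2}).
\]
Replace $S_1$ by the entry $S_1'\in F_{e_1}$ that the induction hypothesis
gives for $x_1$. Using the same identity with the children exchanged, replace
$S_2$ by the entry $S_2'\in F_{e_2}$ that it gives for $x_2=y(1-P_{S_1'})$.
The set $S_1'\cup S_2'$ costs at most $c(S)$, so it is a candidate.

Since $x_2\le y$, we have $v_{S_1}(x_1)+v_{S_2}(x_2)\le v_S(x)$. An allocation
of a child clade is also an allocation of $\mathcal K_e$, so
$V_{e_j}(x_j)\le V_{e_j}(y)\le V_e(x)$ for $j=1,2$. Together the two
replacements therefore lose at most
\[
\delta(h_e-1)\,v_S(x)+(n_e-2)\frac{\delta V_e(x)}{4n}.
\]
Applying Lemma~\ref{lem:step} to $S_1'\cup S_2'$ completes the induction.\qed
\end{proof}

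\begin{theorem}
\label{thm:alg}
For every instance of NAP and $0<\epsilon<1$, the algorithm returns a
$1-\epsilon$ approximation. Its tables have size $O(t)$, where
\[
t=2\min\left\{B,\ \frac h\epsilon\log_2n\right\}\sqrt{\frac h\epsilon}.
\]
It uses $O(nt^2\log t)$ arithmetic operations in general and $O(nt\log t)$ on
caterpillars. For rational input of bit length $L$, each operation takes time
polynomial in $L$ and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:induct} to the added edge, with $x=0$ and an optimal
solution $S$. The returned value is at least
$(1-\delta h-\delta/4)\OPT\ge(1-\epsilon)\OPT$.

Each cost belongs to only one group. Lemma~\ref{lem:prune} therefore bounds
the table size by both $O(B\delta^{-1/2})$ and $O(\delta^{-3/2}\log n)$. Each
edge has $O(t^2)$ candidates, or $O(t)$ if one of its children is pendant, and
selection adds a logarithmic factor. All stored values are exact diversities
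and probabilities of allocations, so their bit lengths are polynomial in $L$.
Finally, we may round $\epsilon$ down to a power of 2 and use a dyadic grid
$Y$.\qed
\end{proof}

When $B$ is polynomial in $n$, this is $O(nB^2h\epsilon^{-1}\log(n/\epsilon))$
operations. No lower bound on the probabilities $b_i$ is needed.

\subsection{Caterpillar Trees}

On caterpillars NAPX takes $O(n^2B\epsilon^{-1}\log(n/\epsilon))$ time
\cite{napx}. We ask which bounds of the form
$\mathrm{poly}(L)\,B^\alpha\epsilon^{-\beta}$ are possible there.

Subset Sum asks whether some subset of $m$ positive integers sums to a target
$T$. We know of no algorithm that solves it in $T^{1-\eta}\,\mathrm{poly}(m)$
time for a constant $\eta>0$. Such algorithms were excluded in \cite{abboud19}
under the Strong Exponential Time Hypothesis, but that hypothesis has since
been refuted together with the Exponential Time Hypothesis (see
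\cite{mit26}). We therefore state our result directly as a reduction. It uses
the standard method of splitting numbers into digits and guessing a carry, as
in \cite{abboud14}.

\begin{theorem}
\label{thm:time}
Let $\alpha,\beta\ge0$, and consider algorithms that find a $1-\epsilon$
approximate solution on caterpillars in time
$\mathrm{poly}(L)\,B^\alpha\epsilon^{-\beta}$.
\begin{enumerate}
\item[(i)] If $\beta>1/2$ and $\alpha+\beta>3/2$, such an algorithm exists.
\item[(ii)] If $\beta<1/2$ or $\alpha+\beta<3/2$, such an algorithm would
solve Subset Sum in $T^{1-\eta}\,\mathrm{poly}(m)$ time for some $\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
On caterpillars, Theorem~\ref{thm:alg} gives time
$M\cdot\mathrm{poly}(L,\log(1/\epsilon))$. With $\alpha'=\min\{\alpha,1\}$ we
have $M\le B^{\alpha'}\epsilon^{-(3/2-\alpha')}$. This proves (i).

For (ii), let $s_1,\dots,s_m\le T$ be the given integers. We may assume that
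none equals $T$. Choose an integer $1\le N\le T$, let $K=\lfloor T/N\rfloor$,
and write $s_i=Nq_i+\ell_i$ with $0\le\ell_i<N$. A set $S$ sums to $T$ exactly
when
\begin{equation}
\label{eq:digits}
|S|=j,\qquad\sum_{i\in S}q_i=K-\kappa,\qquad
\sum_{i\in S}\ell_i=(T\bmod N)+\kappa N
\end{equation}
for some $2\le j\le m$ and $0\le\kappa\le\min\{K,m-1\}$. We try every pair
$(j,\kappa)$.

Let $H=mK+1$ and $\gamma=1/(4(m+1)N)$. Define
\begin{align*}
c_i&=H+q_i,& B&=jH+K-\kappa,\\
u^{(i)}&=(N+\ell_i)\gamma,& w&=\bigl(jN+(T\bmod N)+\kappa N\bigr)\gamma .
\end{align*}
We have $c_i<2H\le B<(m+1)H$ and $u^{(i)}<1/(2(m+1))<c_i/(2B)$, so the pairs
$(c_i,u^{(i)})$ are items. Also $w<2mN\gamma<1/2$. Build the instance $I(B,w)$
of Lemma~\ref{lem:gadget} with $r=1$, shaping the bundle as a caterpillar. The
outgroup is a single leaf, so the whole tree is a caterpillar with $m+2$
leaves. Here $W=2\exp(w)-w<3$.

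Since $\sum_iq_i<H$, the equation $c(S)=B$ is equivalent to the first two
conditions in (\ref{eq:digits}). Given these, $u_1(S)=w$ is equivalent to the
third. Moreover, $u_1(S)-w$ is always a multiple of $\gamma$. By
Lemma~\ref{lem:gadget} and (\ref{eq:psi}), a solution has value $W$ if it
satisfies (\ref{eq:digits}), and otherwise has value at most $W-\Gamma$, where
$\Gamma=\min\{1/B,\gamma^2/3\}$.

The total length of the tree is $O(m^2)$. We can therefore round all lengths
and probabilities to $O(\log(mT))$ bits, in polynomial time, while changing
the value of each solution by at most $\Gamma/10$. Run the algorithm on the
rounded instance with $\epsilon=\Gamma/10$. If (\ref{eq:digits}) can be
satisfied, the returned set has true value at least
$W-\epsilon W-2\Gamma/10>W-\Gamma$. It then sums to $T$, which we check
directly.

These instances have $L=\mathrm{poly}(m,\log T)$, $B=O(m^2K)$ and
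$1/\epsilon=O(m^2(K+N^2))$. Taking $N=T$ gives total time
$T^{2\beta}\,\mathrm{poly}(m,\log T)$. Taking $N=\lceil T^{1/3}\rceil$ gives
$T^{2(\alpha+\beta)/3}\,\mathrm{poly}(m,\log T)$. Under the hypothesis of
(ii), one of these exponents is less than 1.\qed
\end{proof}

For $N=T$ the instances have $B=O(n^2)$ and $b_i=\Omega(1/n)$. The threshold
$\beta=1/2$ therefore applies under the assumptions made for NAPX.

\section{Conclusion}

For small $\epsilon$ and $B\ge4$, a clade needs
$\Theta(\min\{B,1/\epsilon\}/\sqrt\epsilon)$ table entries in the worst case.
Even with interaction and randomness, an algorithm must exchange that many
bits with the clade. These bounds use no complexity assumption.

Our results on running time are less complete. The lower bound is relative to
Subset Sum, and we match it only on caterpillars. On general trees, with
factors polynomial in the input length ignored, the exponent of $1/\epsilon$
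is at most 3 for arbitrary budgets and at most 1 for polynomial budgets. The
corresponding conditional lower bounds are $3/2$ and $1/2$. Can two tables be
combined without examining most pairs of entries? The tables of
Theorem~\ref{thm:alg} may also exceed the size in Theorem~\ref{thm:size} by a
factor $h^{3/2}\log n$, mainly because the error is divided among the levels
of the tree. We do not know whether any dependence on $h$ is necessary when
each table must be assembled from the tables of its two children.

\end{document}
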